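\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\yker}{\hat y_{\mathrm{ker}}}
\newcommand{\ylin}{\hat y_{\mathrm{lin}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Kernel Regression is Provably the Optimal In-Context Learner\\ for Random Neural Networks of Width Above $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the labels in a prompt come from a neural network with random Gaussian weights, the optimal single layer of linear self-attention runs one step of gradient descent (GD) on a linear model \cite{mahankali}. What a deep transformer should do on such data was left open. We answer this question for target networks of any fixed depth whose width $k$ exceeds $n^{1/2+\epsilon}$, where the number of examples $n$ is any polynomial in the dimension. We consider transformers with linear self-attention and quadratic MLPs, with unrestricted weights, arbitrarily large width and up to logarithmic depth. We prove that every near-minimizer of the pre-training loss converges to \emph{kernel ridge regression}, the limit of GD on a least-squares objective with fixed features. The main step is a result about learning neural networks in general: a polynomial of degree $D$ in the labels, with arbitrary dependence on the covariates, can improve on the loss of kernel regression by at most $D^{O(1)}n/k^2$. This holds for deep ReLU networks, and the exponent $1/2$ cannot be lowered. It also holds in regimes where the Bayes predictor learns the target perfectly and kernel regression does not, so the optimal transformer is provably not Bayesian.
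\end{abstract}

\section{Introduction}

A transformer trained on random regression tasks learns to solve new tasks from the examples in its prompt \cite{garg}. There are two standard explanations. One says that the trained model performs Bayesian inference over tasks \cite{xie}. The other says that it runs gradient descent (GD) on a simple model \cite{vonoswald}. Linear regression with a Gaussian prior cannot tell them apart at large depth, because GD on the ridge objective converges to the Bayes predictor.

Mahankali, Hashimoto and Ma \cite{mahankali} proved that one step of GD is the global minimizer of the pre-training loss for one layer of linear self-attention. They also showed that this remains true when the target is a neural network with Gaussian weights. They attributed this to the weakness of the one-layer model, and asked which algorithms multi-layer transformers learn on nonlinear targets. Here the two explanations can disagree. A target of width $k$ lies in the span of $k$ hidden features. With $n\gg k$ examples, a Bayesian learner may discover these features and outperform every method that fixes its features in advance.

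\textbf{Contributions.} We show that deep transformers gain nothing from the hidden features as long as $n\ll k^2$. Our results allow $n$ and $k$ to be arbitrary polynomials in the dimension $d$.

In \Cref{sec:main} we consider targets of any fixed depth with $k\ge n^{1/2+\epsilon}$. For sufficiently wide transformers of depth $1\ll L\le c\log d$, every near-minimizer of the pre-training loss converges to kernel ridge regression (\Cref{thm:main}). The kernel is the infinite-width covariance of the target. Thus the distribution of the responses affects the learned algorithm only through its second moments.

The lower bound behind this result is not specific to transformers. We show that no polynomial of degree $D$ in the labels improves on kernel regression by more than $D^{O(1)}n/k^2$, even if its coefficients are arbitrary functions of the covariates (\Cref{thm:lowdeg}). Low-degree polynomials are a standard proxy for efficient algorithms \cite{schramm}. The theorem gives their exact asymptotic error for learning deep random networks, up to degree $d^{\Omega(1)}$.

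In \Cref{sec:narrow} we show that the exponent $1/2$ cannot be lowered. In \Cref{sec:bayes} we show that for two-layer targets with $kd\ll n\ll k^2$, the Bayes predictor has vanishing excess loss, while the optimal transformer has excess loss bounded away from zero.

\textbf{Related Works.} The one-layer linear model was also analyzed in \cite{ahn,zhang}. Work on deeper linear transformers mainly concerns linear targets \cite{ahn,vladymyrov,gatmiry}. For nonlinear targets, Cheng et al.\ \cite{cheng} construct transformers that run GD in a kernel space, which is Bayes-optimal when the target is a Gaussian process. Oko et al.\ \cite{oko} study single-index targets, and Letey et al.\ \cite{letey} find that one reduced linear attention layer treats the nonlinear part of such a target as noise.

A random network converges to a Gaussian process when $k\to\infty$ with $n$ fixed \cite{neal,lee,dfs}. For $n\asymp k\asymp d$, Cui et al.\ \cite{cui} predicted that ridge and kernel regression remain Bayes-optimal, and Camilli et al.\ \cite{camilli} proved the underlying equivalence with a linear model. These are the closest earlier results. Our range $n\ll k^2$ includes regimes in which Bayes-optimality is false, so it requires a computational argument. The boundary case $k\asymp d$, $n\asymp d^2$ is studied for quadratic activations in \cite{maillard}. Daniely et al.\ \cite{dsv} learn deep random networks to any fixed accuracy by polynomial approximation. On the side of hardness, Mondelli and Montanari \cite{mondelli} relate two-layer networks to tensor decomposition. Wein \cite{wein} shows that low-degree polynomials fail at tensor decomposition once the rank exceeds the square root of the number of entries, which is the analogue of our threshold. Exact low-degree errors are known for rank-one matrix estimation \cite{mw,li,fu}. We know of no earlier result of this kind for deep networks.

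Our proof uses several existing ideas. Cumulant bounds for low-degree estimation are due to Schramm and Wein \cite{schramm}. Testing a polynomial against functions of the latent variables appears in \cite{wein,sohn}. The order $k^{1-m/2}$ of the $m$-th cumulant of a random network is known for fixed $m$ and fixed inputs \cite{yaida,hanin}. The reduction of kernel regression to low-order harmonics follows \cite{ghorbani}. The new ingredients are the use of disjoint subnetworks as test functions, and an adapted norm in which their cumulants are small even when $n\gg k$.

\section{Setup}\label{sec:setup}

\textbf{Multi-Layer Transformer.} The tokens $(x_i,y_i,1)$ for $i\le n$ and the query token $(x_{n+1},0,1)$ are mapped linearly to vectors $v_i\in\R^w$. Each of $L$ layers applies multi-head linear self-attention and then an MLP with square activation:
\[
v_i\leftarrow v_i+\sum_{h}\sum_{j<i}(W_V^hv_j)\big(v_j^\top (W_K^h)^\top W_Q^hv_i\big),\qquad
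v_i\leftarrow v_i+W_2(W_1v_i)^{\circ2}.
\]
Here $\circ$ denotes an entrywise power. All matrices are arbitrary elements of $\R^{w\times w}$ and may differ between layers. The number of heads is any positive integer. The prediction is a linear function of the last token, and hence a polynomial of degree at most $6^L$ in the prompt.

\textbf{Data Distribution.} The covariates $x_1,\dots,x_{n+1}$ are independent and uniform on the unit sphere of $\R^d$. For each prompt we draw a network $f$ with $M\ge1$ hidden layers of width $k$:
\[
g^1_j(x)=\frac{w_j\cdot x+b_j}{\sqrt2},\qquad
g^{l+1}_j(x)=\frac1{\sqrt k}\sum_{j'=1}^kW^l_{jj'}\psi_l(g^l_{j'}(x)),\qquad
f(x)=\frac1{\sqrt k}\sum_{j=1}^ka_j\psi_M(g^M_j(x)).
\]
All weights and biases are independent $\calN(0,1)$. The labels are $y_i=f(x_i)+\sigma\varepsilon_i$, with independent $\varepsilon_i\sim\calN(0,1)$.

\begin{assumption}\label{ass}
The depth $M$, the activations, the noise level $\sigma>0$ and a constant $C_0$ are fixed. We have $d\le n\le d^{C_0}$ and $\sqrt d\le k\le d^{C_0}$. Each $\psi_l$ is measurable and polynomially bounded, with $\E\psi_l(Z)^2=1$ for $Z\sim\calN(0,1)$. Up to null sets, no $\psi_l$ is constant and $\psi_1$ is not a polynomial.
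\end{assumption}

This assumption is in force throughout. After rescaling, it covers ReLU, tanh, GELU and sign activations.

\textbf{Loss Function and Kernel Regression.} The pre-training loss of a predictor is $\loss(\hat y)=\E(\hat y-y_{n+1})^2$. Let $\hat\psi_l(t)=\E\psi_l(Z)\psi_l(Z')$ for standard Gaussians with correlation $t$. This is a power series whose coefficients are the squared Hermite coefficients of $\psi_l$. The infinite-width covariance of $f$ is $K(x\cdot x')$, where
\[
K(t)=\hat\psi_M\circ\dots\circ\hat\psi_1\Big(\frac{1+t}2\Big)=\sum_{s\ge0}\lambda_st^s .
\]
We have $\sum_s\lambda_s=1$. Every $\lambda_s$ is positive, because $\hat\psi_1$ has infinitely many nonzero coefficients. Kernel ridge regression is the predictor
\[
\yker=\sum_{i=1}^nK(x_{n+1}\cdot x_i)\,\big[(\mathbf K+\sigma^2I)^{-1}\vec y\,\big]_i,\qquad
\mathbf K=\big(K(x_i\cdot x_j)\big)_{i,j\le n},\quad \vec y=(y_i)_{i\le n}.
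\]

\textbf{Additional Notation.} A predictor has \emph{label degree} at most $D$ if it is a polynomial of degree at most $D$ in $y_1,\dots,y_n$, with coefficients that are measurable functions of $x_1,\dots,x_{n+1}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|F\|=(\E|F|^2)^{1/2}$. For a matrix $T$, $|T|_\op$ is the operator norm and $|T|_4=|TT^\top|^{1/2}$ is the Schatten $4$-norm. Constants $c,C>0$ depend only on the fixed quantities and may change between lines. The dimension $d$ is always sufficiently large.

\section{Main Result for Wide Random Networks}\label{sec:main}

\begin{theorem}[Global Minimum for Random Network Targets]\label{thm:main}
For every $\epsilon>0$ there is $c>0$ with the following property. Let $d\to\infty$ with $k\ge n^{1/2+\epsilon}$. Suppose the depth and width of the transformer satisfy $L\to\infty$, $L\le c\log d$ and $w/n\to\infty$. Then the infimum of the pre-training loss is $\loss(\yker)+o(1)$. Every sequence of transformers $\hat y$ whose loss is within $o(1)$ of the infimum satisfies
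\[
\E(\hat y-\yker)^2\to0 .
\]
\end{theorem}

The theorem combines a construction with a lower bound. In the construction, the first layers compute polynomial features $\phi(x_i)$. The query token then runs GD on a ridge objective
\[
\frac1{2n}\sum_{i\le n}(\theta\cdot\phi(x_i)-y_i)^2+\frac12\theta^\top\Lambda\theta .
\]
The details are in \Cref{app:main}.

\begin{lemma}\label{lem:construction}
If $L\to\infty$ and $w/n\to\infty$, there are transformers $\hat y$ with $\|\hat y-\yker\|\to0$.
\end{lemma}

The lower bound is our main technical result.

\begin{theorem}[Low-Degree Optimality of Kernel Regression]\label{thm:lowdeg}
There is a constant $C$ such that, for every $D\ge2$ and every square-integrable predictor $\hat y$ of label degree at most $D$,
\[
\loss(\hat y)\;\ge\;\loss(\yker)+\frac12\|\hat y-\yker\|^2-D^C\frac n{k^2}.
\]
\end{theorem}

The dependence on the covariates is unrestricted. The bound therefore also covers arbitrary embeddings of the $x_i$, positional encodings, and softmax heads whose scores depend only on the covariates.

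\begin{proof}[Proof of \Cref{thm:main}]
Take $D=6^L$. Since $n/k^2\le d^{-2\epsilon}$, we have $D^Cn/k^2\to0$ if $c$ is small. By \Cref{lem:construction}, the infimum is at most $\loss(\yker)+o(1)$. Both claims now follow from \Cref{thm:lowdeg}.
\end{proof}

In the rest of this section we prove \Cref{thm:lowdeg}. Let $N=n+1$, let $X\in\R^{N\times d}$ have rows $x_i$, and let $Y\in\R^N$ contain all the labels, including $y_{n+1}$. Call $X$ \emph{good} if $|x_i\cdot x_j|\le d^{-1/4}$ for all $i\ne j$. This fails with probability at most $N^2e^{-\sqrt d/2}$. Put
\[
\Sigma=\E[YY^\top\mid X],\qquad \Sigma_\infty=\big(K(x_i\cdot x_j)\big)_{i,j\le N}+\sigma^2I .
\]
A Gaussian vector satisfies $\E[Y\cdot\Sigma^{-1}F(Y)]=\E\operatorname{div}F(Y)$. The key lemma says that the labels nearly satisfy this identity on polynomials.

\begin{lemma}\label{lem:stein}
There is a constant $C_1$ such that the following holds whenever $D\ge2$ and $D^{C_1}\sqrt N/k\le1$. Conditionally on any good $X$, every polynomial map $F:\R^N\to\R^N$ of degree at most $D$ satisfies
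\[
\big|\E[Y\cdot\Sigma^{-1}F(Y)]-\E\operatorname{div}F(Y)\big|\le D^{C_1}\frac Nk\,\|\Sigma^{-1/2}F(Y)\| .
\]
\end{lemma}

\begin{proof}[Proof of \Cref{thm:lowdeg}]
Let $A=\Sigma^{-1}$. The residual of the best linear prediction of $y_i$ from the other labels is $r_i=(AY)_i/A_{ii}$. Its conditional variance is $1/A_{ii}\le\Sigma_{ii}\le C$. Write $\ylin=y_N-r_N$.

Let $G$ be square-integrable, with label degree at most $D$. We claim that
\begin{equation}\label{eq:orth}
|\E[r_NG]|\le D^C\frac{\sqrt n}k\|G\| .
\end{equation}
If $D^{C_1}\sqrt N/k>1$, this follows from Cauchy--Schwarz. Otherwise, let $G_i$ be $G$ evaluated on the cyclic shift of the examples that makes $i$ the query, and set $F_i=G_i/A_{ii}$. Since $G_i$ does not depend on $y_i$, we have $\operatorname{div}F=0$. For good $X$, \Cref{lem:stein} and $\Sigma\succeq\sigma^2I$ give
\[
\Big|\sum_i\E[r_iG_i\mid X]\Big|\le D^C\frac Nk\Big(\sum_i\E[G_i^2\mid X]\Big)^{1/2}.
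\]
The examples are exchangeable and goodness is invariant under permutations. Averaging over good $X$ and dividing by $N$ gives the bound in \eqref{eq:orth}. The remaining $X$ contribute at most $C\Pr(X\text{ not good})^{1/2}\|G\|$. This proves the claim.

We show in \Cref{lem:compare} that $\|\ylin-\yker\|\le C/k$. Hence \eqref{eq:orth} also holds with $y_N-\yker$ in place of $r_N$. Taking $G=\hat y-\yker$, we obtain
\[
\loss(\hat y)-\loss(\yker)=\|G\|^2-2\E[(y_N-\yker)G]\ge\tfrac12\|G\|^2-2D^{2C}n/k^2.\qedhere
\]
\end{proof}

\textbf{Proof Strategy for \Cref{lem:stein}.} For the rest of the section we fix a good $X$ and an integer $2\le D\le d^c$, with $c$ small. The latter condition follows from the hypothesis of \Cref{lem:stein} when $C_1$ is large.

The error in the Gaussian identity is a sum of higher cumulants of $Y$ paired with the expected derivatives $\E\nabla^tF$. We must bound these derivatives in terms of $\|F\|$. We cannot do so by comparing the moments of $Y$ with Gaussian moments. After whitening, our bound on the norm of the fourth cumulant is of order $N/k$, which is large in the regime of interest. We instead recover the derivatives from the correlations of $F$ with independent subnetworks of the target.

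Choose disjoint sets $I_1,\dots,I_D\subset[k]$ of size $k'=\lfloor k/D\rfloor$, and let $\rho=k'/k$. Let $f_b$ be the network that keeps only the neurons in $I_b$ in every layer, with the same weights and with $k'$ in place of $k$ in the normalizations. Write the noise vector as $\varepsilon=D^{-1/2}\sum_{b\le D}\varepsilon^{(b)}$, with independent standard Gaussian vectors $\varepsilon^{(b)}$. Define the \emph{probes}
\[
P_b=\big(f_b(x_i)\big)_{i\le N}+\sigma\varepsilon^{(b)},\qquad b=1,\dots,D .
\]
They are centered and mutually independent. Let $\kappa_{s,t}$ be the joint cumulant tensor of $P_1,\dots,P_s$ and $t$ copies of $Y$. Any $s$ distinct probes give the same tensor. The infinite-width values of $\kappa_{0,2}=\Sigma$ and $\kappa_{1,1}$ are
\[
\kappa^\infty_{0,2}=\Sigma_\infty,\qquad
\kappa^\infty_{1,1}=\big(\chi(x_i\cdot x_j)\big)_{i,j}+\frac{\sigma^2}{\sqrt D}I,\qquad
\chi(t)=(\sqrt\rho\,\hat\psi_M)\circ\dots\circ(\sqrt\rho\,\hat\psi_1)\Big(\frac{1+t}2\Big).
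\]

\textbf{The Cumulants.} Let $\Gamma$ be a loopless multigraph on $[m]$ whose edges are of two kinds, solid and dashed. Define a tensor of order $m$ by
\[
T_\Gamma(i_1,\dots,i_m)=\prod_{ab\text{ solid}}(x_{i_a}\cdot x_{i_b})\prod_{ab\text{ dashed}}\mathbf 1[i_a=i_b].
\]

\begin{lemma}\label{lem:cumulants}
Let $0\le s\le D$, $1\le t\le D+1$ and $m=s+t$. If $m$ is odd, then $\kappa_{s,t}=0$. If $m\ge4$ is even, then
\[
\kappa_{s,t}=k^{1-m/2}\sum_\Gamma c_\Gamma T_\Gamma+R,\qquad\sum_\Gamma|c_\Gamma|\le D^{Cm}.
\]
Each $\Gamma$ has at most $Cm$ edges and no edge between two of the first $s$ vertices. The entries of $R$ are at most $(kN)^{-m}$ in absolute value. If $m=2$, the same expansion holds for $\kappa_{s,t}-\kappa_{s,t}^\infty$, with prefactor $k^{-1}$.
\end{lemma}

The proof is in \Cref{app:main}. To use the lemma, attach an independent Gaussian vector $\xi_e\in\R^N$ to each edge. Its covariance is $XX^\top$ for a solid edge and $I$ for a dashed edge. Let $u_a$ be the entrywise product of the $\xi_e$ over the edges at vertex $a$. Then
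\begin{equation}\label{eq:rep}
T_\Gamma=\E[u_1\otimes\dots\otimes u_m],\qquad \E u_au_a^\top\preceq C\Sigma_\infty .
\end{equation}
To see the inequality, note that $\E u_au_a^\top$ is either $I$ or $(XX^\top)^{\circ j}$ for some $j\ge0$. Let $q=\lceil4C_0\rceil$. For $j\le q$ we have $(XX^\top)^{\circ j}\preceq\Sigma_\infty/\lambda_j$. For $j>q$, goodness gives $(XX^\top)^{\circ j}\preceq2I$.

We will also use the following covariance bounds:
\begin{equation}\label{eq:cov}
-\tfrac Ck\Sigma_\infty\preceq\Sigma-\Sigma_\infty\preceq\tfrac Ck\Sigma_\infty,\qquad
\kappa_{1,1}\succeq D^{-C}\Sigma,\qquad \E P_bP_b^\top\preceq C\Sigma .
\end{equation}
The first is \Cref{lem:cumulants} with $m=D=2$. For the second, each coefficient of $\chi$ is a nonzero power series in $\sqrt\rho$ with nonnegative coefficients. Those of degree at most $q$ are therefore at least $D^{-C}$, so $\kappa_{1,1}^\infty\succeq D^{-C}\Sigma_\infty$. The correction in \Cref{lem:cumulants} is symmetric and has relative size at most $D^C/k$. For the third, a Hermite expansion in the first-layer pre-activations shows that $\E f_b(x)f_b(x')$ is a power series in $x\cdot x'$ with nonnegative coefficients. These sum to $\E f_b(x)^2\le C$.

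We now change coordinates, replacing $Y$ by $\Sigma^{-1/2}Y$ and $P_b$ by $\Sigma^{1/2}\kappa_{1,1}^{-1}P_b$. We keep the same symbols until the end of the section. By \eqref{eq:cov},
\[
\kappa_{0,2}=\kappa_{1,1}=I,\qquad\E P_bP_b^\top\preceq B^2I,\qquad\text{where }B=D^C .
\]
We view $\kappa_{s,t}$ as an $N^s\times N^t$ matrix when $s\ge1$, and $\kappa_{0,t+1}$ as an $N\times N^t$ matrix. Put $\gamma=\sqrt N/k$ and
\[
\mathcal K=\{\Omega\in\R^{N\times N}:\ \Omega=\Omega^\top\succeq I,\ |\Omega|\le2\sqrt N\}.
\]

\begin{lemma}\label{lem:norms}
Let $\Omega\in\mathcal K$, $1\le s,t\le D$ and $e=s+t-2\ge1$. Then
\[
\big|\kappa_{s,t}(\Omega^{1/2})^{\otimes t}\big|_4\le
\begin{cases}(D^C\gamma)^{e/2},&s\ge2,\\ (D^C\gamma)^{e/2}N^{1/4},&s=1.\end{cases}
\]
The bound for $\kappa_{1,t}$ also holds for $\kappa_{0,t+1}$.
\end{lemma}

\begin{proof}
Consider one graph $\Gamma$, with $m=s+t$ vertices, and express the vectors $u_a$ in the new coordinates. The corresponding matrix is $T=\E[UV^\top]$, where $U=\bigotimes_{a\le s}u_a$ and $V=\bigotimes_{a>s}\Omega^{1/2}u_a$. No edge joins two of the first $s$ vertices, so the factors of $U$ are independent. Hence $\E UU^\top\preceq D^{Cs}I$. For $\kappa_{0,t+1}$, the vector $U$ has one factor and the same bound holds.

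Let primes denote an independent copy. For every matrix $Q$ with $|Q|=1$,
\[
\langle Q,TT^\top\rangle=\E\big[(U^\top QU')(V\cdot V')\big]\le D^{Cs}\,\Big\|\prod_{a>s}u_a^\top\Omega u_a'\Big\| .
\]
The factor $u_a^\top\Omega u_a'$ has $L^2$ norm at most $C|\Omega|$, by \eqref{eq:rep}. It is a polynomial of degree $2\deg(a)$ in Gaussian variables. By hypercontractivity, its $L^{2t}$ norm is at most $C(2t)^{\deg(a)}\sqrt N$. The degrees sum to at most $Cm$, so H\"older's inequality gives $|T|_4\le D^{Cm}N^{t/4}$.

Summing over $\Gamma$ gives the bound $D^{Cm}k^{-e/2}N^{t/4}$. The remainder $R$ satisfies the same bound, even in Frobenius norm. Finally $m\le3e$, and we have $t\le e$ when $s\ge2$ and $t=e+1$ when $s=1$.
\end{proof}

\textbf{Bounding the Derivatives.} Because of the factor $N^{1/4}$, the cumulants with a single probe need not be small in operator norm. However, the Schatten bound says that they are large in only a few directions. We choose $\Omega$ to discount those directions.

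\begin{lemma}\label{lem:derivative}
If $D^{C_2}\gamma\le1$ for a sufficiently large constant $C_2$, there is $\Omega\in\mathcal K$ such that every polynomial $F:\R^N\to\R$ of degree at most $D$ satisfies
\[
\big|(\Omega^{-1/2})^{\otimes m}\,\E\nabla^mF(Y)\big|\le2B^m\|F(Y)\|,\qquad1\le m\le D .
\]
\end{lemma}

\begin{proof}
Let $\nu=1/(10D^3B)$. Take $C_2$ large enough that the quantity $D^C\gamma$ in \Cref{lem:norms} is at most $\nu^4$. Consider the continuous map
\[
\Omega\longmapsto I+\sum_{t=2}^D\nu^{-2(t-1)}\kappa_{1,t}\,\Omega^{\otimes t}\kappa_{1,t}^\top .
\]
For $\Omega\in\mathcal K$, the $t$-th summand is positive semidefinite and has Frobenius norm at most $\nu^{2(t-1)}\sqrt N$. So the map sends the compact convex set $\mathcal K$ to itself, and it has a fixed point $\Omega$ by Brouwer's theorem. Define $\bar\kappa_{s,t}=(\Omega^{-1/2})^{\otimes s}\kappa_{s,t}(\Omega^{1/2})^{\otimes t}$. Then
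\begin{equation}\label{eq:small}
\bar\kappa_{1,1}=I,\qquad|\bar\kappa_{s,t}|_\op\le\nu^{s+t-2}\quad(1\le s,t\le D).
\end{equation}
For $s=1$ this holds because $\Omega$ dominates each summand above. For $s\ge2$ it follows from \Cref{lem:norms} and $\Omega\succeq I$.

Set
\[
\mathbf d_m=(\Omega^{-1/2})^{\otimes m}\E\nabla^mF(Y),\qquad
\mathbf c_m=(\Omega^{-1/2})^{\otimes m}\E[F(Y)\,P_1\otimes\dots\otimes P_m].
\]
The probes are independent, so their tensor product has second moment at most $B^{2m}I$. Hence $|\mathbf c_m|\le B^m\|F\|$. The two sequences are related by
\begin{equation}\label{eq:momcum}
\mathbf c_m=\sum_{\pi}\ \sum_{(t_\beta)_{\beta\in\pi}}\Big(\bigotimes_{\beta\in\pi}\frac{\bar\kappa_{|\beta|,t_\beta}}{t_\beta!}\Big)\mathbf d_{\sum_\beta t_\beta}.
\end{equation}
Here $\pi$ ranges over partitions of $[m]$, and the factor for $\beta$ fills the output positions in $\beta$. For $F(Y)=e^{\tau\cdot Y}$, read as a formal power series in $\tau$, this is the moment--cumulant formula for $P_1,\dots,P_m$ under the measure tilted by $e^{\tau\cdot Y}$. Comparing coefficients of $\tau$ proves it for polynomials. Terms with some $t_\beta=0$ vanish, since the probes are centered and independent. Terms with $\sum_\beta t_\beta>D$ vanish too.

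Call $e_\beta=|\beta|+t_\beta-2$ the excess of a block. The term in which every excess is zero equals $\mathbf d_m$. Any other term is determined by its pairs $(\beta,t_\beta)$ of positive excess. There are at most $(e+1)D^{e+1}\le D^{3e}$ possible pairs of excess $e$. Moreover $\sum_\beta t_\beta\le m+\sum_\beta e_\beta$. With $\Delta=\max_{1\le m\le D}|\mathbf d_m|/B^m$, equations \eqref{eq:small} and \eqref{eq:momcum} therefore give
\[
\Delta\le\|F\|+\Delta\Big(\exp\Big(\sum_{e\ge1}(D^3B\nu)^e\Big)-1\Big)\le\|F\|+\frac\Delta2 .\qedhere
\]
\end{proof}

\textbf{Finishing the Proof of \Cref{lem:stein}.} In the new coordinates, the vector field becomes $\Sigma^{-1/2}F$ and its divergence is unchanged. We again call it $F$. The identity behind \eqref{eq:momcum}, with $m=1$ and $Y$ in place of the probe, gives
\[
\E[Y\cdot F]-\E\operatorname{div}F=\sum_{t=3}^D\frac1{t!}\big\langle\kappa_{0,t+1},\E\nabla^tF\big\rangle .
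\]
A matrix $T$ with $N$ rows satisfies $|T|\le N^{1/4}|T|_4$. By \Cref{lem:norms},
\[
\big|\kappa_{0,t+1}(\Omega^{1/2})^{\otimes t}\big|\le\sqrt N(D^C\gamma)^{(t-1)/2}.
\]
Apply \Cref{lem:derivative} to each coordinate of $F$ and use Cauchy--Schwarz. If $C_1$ is large, the sum is at most
\[
2\sqrt N\,\|F\|\sum_{t\ge3}B^t(D^C\gamma)^{(t-1)/2}\le D^{C_1}\gamma\sqrt N\,\|F\|
\]
in absolute value. Since $\gamma\sqrt N=N/k$, this proves the lemma.\qed

\section{Results for Narrower Networks}\label{sec:narrow}

The exponent $1/2$ in \Cref{thm:main} cannot be replaced by a smaller constant.

\begin{theorem}[Failure of Kernel Regression Below Width $\sqrt n$]\label{thm:sharp}
Let $M=1$ and $0<\epsilon<1/4$. Take $n=\lfloor d^{2-\epsilon}\rfloor$ and $k=\lceil d^{1-2\epsilon}\rceil$. There is a predictor of label degree three whose loss is at most $\loss(\yker)-c$, for a constant $c>0$. It is computed by a transformer of constant depth and polynomial width.
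\end{theorem}

Here $\log k/\log n\to(1-2\epsilon)/(2-\epsilon)$, which is arbitrarily close to $1/2$ for small $\epsilon$. The quadratic part of the target is a matrix with $k$ large eigenvalues. Kernel regression learns none of it, while the cube of an empirical estimate recovers a constant fraction. This is a simple case of polynomial matrix denoising \cite{semerjian}. The proof is in \Cref{app:narrow}.

\section{Results for the Bayes Predictor}\label{sec:bayes}

The optimality of kernel regression is a computational phenomenon. The prompt can contain enough information to determine the target.

\begin{theorem}[The Optimal Transformer is Not Bayesian]\label{thm:bayes}
Let $M=1$ and let $\psi_1$ be Lipschitz. Suppose that $kd^{1+\epsilon}\le n\le k^{2-\epsilon}$ and $n=o(d^{p+1})$, for fixed $\epsilon>0$ and a fixed integer $p$. Then the Bayes predictor has loss $\sigma^2+o(1)$. In contrast, there is $c>0$ such that every predictor of label degree at most $d^c$ has loss at least
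\[
\sigma^2+\sum_{s>p}\lambda_s-o(1).
\]
This includes every transformer of depth at most $c\log_6d$, whatever its width and weights.
\end{theorem}

For example, the theorem applies to ReLU networks with $k=d^2$, $n=\lfloor d^{7/2}\rfloor$ and $p=3$. The proof is in \Cref{app:bayes}.

\section{Conclusion}

We identified the optimal deep transformer for random network targets of width above $\sqrt n$. It performs kernel regression, which GD on fixed features also achieves, and it does so even when a Bayesian learner would do much better. The same limit applies to every predictor of low degree in the labels.

Several questions remain. Our results concern minimizers of the population loss, and we do not show that training finds them. They do not cover softmax attention whose scores depend on the labels. We proved that the threshold $k\approx\sqrt n$ is attained near $n=d^2$, but for other relations between $n$ and $d$, kernel regression may remain optimal at smaller widths. It would also be interesting to find the optimal algorithm at the threshold, where feature learning begins to help.

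\appendix

\section{Missing Proofs from \Cref{sec:main}}\label{app:main}

The appendices use the original coordinates. All fixed moments of $f(x)$ and $f_b(x)$ are bounded uniformly in the width. This follows by induction on the layer, from conditional Gaussianity, Jensen's inequality and the polynomial growth of the activations.

\begin{proof}[Proof of \Cref{lem:cumulants}]
Negating the output weights and the noise shows that odd cumulants vanish. The noise is Gaussian and independent of the network, so it contributes only the multiples of $I$ already included in $\kappa^\infty_{s,t}$. It remains to expand the joint cumulant of
\begin{equation}\label{eq:outputs}
f_1(x_{i_1}),\dots,f_s(x_{i_s}),\ f(x_{i_{s+1}}),\dots,f(x_{i_m}).
\end{equation}
Put $\delta=d^{-1/4}$, so that $1/k\le\delta^2$.

\textbf{Repeated Indices.} Call $1,\dots,s$ the probe vertices and the others the main vertices. A partition of $[m]$ is \emph{admissible} if each class is a singleton or contains a main vertex. The \emph{pattern} of $(i_1,\dots,i_m)$ is the coarsest admissible partition on whose classes the index is constant.

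Fix a pattern. Let $z$ list the inner products between the points of two different classes, at least one of which contains a main vertex. Such points have different indices, so $|z|_\infty\le\delta$. Each coordinate of $z$ can be written as $x_{i_a}\cdot x_{i_b}$ with $a$ a main vertex.

\textbf{The Chain of Covariances.} A neuron $j$ affects \eqref{eq:outputs} through its pre-activations in $f$ at the distinct main points. If $j\in I_b$ with $b\le s$, it also acts through its pre-activation in $f_b$ at $x_{i_b}$. In the first layer, we list this last variable only if $b$ is a singleton, since otherwise it repeats a main variable.

Given the earlier layers, these lists are centered Gaussian vectors, independent over $j$. In the first layer, their variances are $1$ and their covariances are coordinates of $(1+z)/2$. No neuron belongs to two probes, which is why $z$ contains all the inner products that matter. If $h_j(x)$ and $h_j^b$ denote the activations of layer $l$ in $f$ and $f_b$, the covariances in layer $l+1$ are
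\begin{equation}\label{eq:averages}
\frac1k\sum_jh_j(x)h_j(x'),\qquad\frac1k\sum_{j\in I_b}\rho^{-1/2}h_j(x)h^b_j,\qquad\frac1k\sum_{j\in I_b}\rho^{-1}(h_j^b)^2 .
\end{equation}
For $l=M$ these are the conditional covariances of the outputs \eqref{eq:outputs}, and different probes are conditionally uncorrelated.

Define base values recursively, by setting $z=0$ and replacing each average by its mean. Let $Z^l$ list the deviations of the covariances in layer $l$ from their base values. It has at most $m^2$ entries. The entries of $Z^1$ are zeros and the coordinates of $z/2$. For a list $\mathbf a$ of $p$ entries, independence in \eqref{eq:averages} shows that the conditional joint cumulant of these entries of $Z^{l+1}$ has the form
\begin{equation}\label{eq:condcum}
k^{1-p}\,c_{\mathbf a}(Z^l).
\end{equation}
Here $c_{\mathbf a}$ is a convex combination, with weights $\rho,\dots,\rho,1-s\rho$, of cumulants of single summands. When $p=1$ we subtract the base value, so that $c_{\mathbf a}(0)=0$.

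\textbf{Estimates for One Layer.} The base covariance matrix of each neuron has unit diagonal, and we claim that it is at least $cI$. In the first layer it is $(I+\mathbf 1\mathbf 1^\top)/2$. In later layers its main block is $(1-\tau_l)I+\tau_l\mathbf 1\mathbf 1^\top$, where $\tau_l\in[0,1)$ is fixed because no activation is constant. When a probe coordinate is present, the quadratic form at $(v,v_0)$ is
\[
\E(v\cdot h)^2+v_0^2+2\sqrt\rho\,v_0\,\E[(v\cdot h)h^b]\ge(1-\sqrt\rho)\big(\E(v\cdot h)^2+v_0^2\big).
\]
Since $\rho\le1/2$, the claim follows.

Consequently the Gaussian density is holomorphic in $Z$ on the complex polydisc $|Z|_\infty\le c/m^2$. On this polydisc, its modulus is at most a constant times the Gaussian density whose covariance is $1+1/m$ times the base covariance. Polynomial growth and the moment--cumulant formula now show that $c_{\mathbf a}$ is holomorphic there, and that
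\begin{equation}\label{eq:cbound}
|c_{\mathbf a}(Z)|\le\big(Dp(1+|Z|_\infty)\big)^{Cp}
\end{equation}
both on the polydisc and at every real $Z$ that gives valid covariances. No smoothness of the activations is used.

For a single entry $a$, this gives $|c_a(Z)|\le D^C|Z|_\infty(1+|Z|_\infty)^C$. The fluctuation of $Z^{l+1}$ about its conditional mean is an average of $k$ independent centered terms. The Marcinkiewicz--Zygmund inequality, H\"older's inequality and induction on $l$ therefore give
\begin{equation}\label{eq:Zmom}
\big(\E|Z^l|_\infty^r\big)^{1/r}\le(Dr)^C\delta\qquad(r\ge2).
\end{equation}

\textbf{Expanding the Moments.} Introduce a formal variable $\omega$, which will be set to $1/k$. Give each entry of $Z$ weight $1$, and give $\omega$ weight $2$. By \eqref{eq:condcum},
\begin{equation}\label{eq:step}
\E\big[Z^{l+1}_{a_1}\cdots Z^{l+1}_{a_p}\mid Z^l\big]=\sum_{\pi}\omega^{p-|\pi|}\prod_{\beta\in\pi}c_{\mathbf a_\beta}(Z^l),
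\end{equation}
where $\pi$ ranges over partitions of $[p]$. Replace each $c_{\mathbf a_\beta}$ by its Taylor series at zero. This substitution never lowers the weight: a singleton contributes weight at least $1$, and a block of size $r\ge2$ contributes weight at least $2(r-1)\ge r$. Iterating from $l=M$ down to $l=1$ assigns a formal power series in $(z,\omega)$ to each moment of $Z^{M+1}$.

Let $J=16\lceil C_0+1\rceil m$, and discard terms of weight at least $J$ after each substitution. Consider a monomial of weight at most $j$, where $1\le j<J$. The weight-$j$ part of its image has coefficients whose absolute values sum to at most $(DJ)^{Cj}$. This follows from \eqref{eq:cbound} and Cauchy's estimates, since there are at most $j^j$ partitions and at most $m^2$ variables. As $M$ is fixed, the same bound holds for the final series, with a larger $C$.

We next bound the truncation error. Let $\Phi$ be one of the products in \eqref{eq:step}, with $p<J$. By \eqref{eq:cbound}, its Taylor polynomial of degree less than $r\le J$ approximates it to within
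\[
(DJ)^{CJ}|Z|_\infty^r(1+|Z|_\infty)^{CJ}.
\]
On the polydisc of half the radius this is Cauchy's estimate, and outside it we bound $\Phi$ and the polynomial separately. If $\Phi$ is multiplied by $\omega^e$, we truncate at $r=\max(J-2e,0)$. By \eqref{eq:Zmom} and $\omega\le\delta^2$, the expected error is at most $((DJ)^C\delta)^J$. Summing over terms and layers, every moment of order at most $m$ equals its truncated series up to an error of this form.

\textbf{Passing to Cumulants.} Let $p=m/2$. A cumulant of order $p$ is a combination of products of moments, with total absolute coefficient at most $p^{2p}$. The moment series have no constant term. So in any product of at most $p$ truncated series, the weight-$j$ part has total absolute coefficient at most $2^j(DJ)^{Cj}$. Since $D\le d^c$, we have $(DJ)^C\delta\le d^{-1/8}$. The moments and their truncations are thus at most $1$ in absolute value, and the terms of weight at least $J$ in a product are bounded by a geometric series. It follows that each cumulant of order $p$ of $Z^{M+1}$ equals its formal series, truncated at weight $J$, up to an error $((DJ)^C\delta)^J$.

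This formal series is divisible by $\omega^{p-1}$. To see this, represent each term of the iterated expansion by a layered diagram with $p$ roots. At each layer, the current entries are partitioned into blocks, and each block chooses a Taylor monomial whose factors are the entries of the next layer down. The value of a diagram is the product of the values of its connected components. By the moment--cumulant formula, the formal cumulant is the sum over connected diagrams. A block of size $r$ reduces the number of components by at most $r-1$ and carries a factor $\omega^{r-1}$. Connecting $p$ roots therefore requires a factor $\omega^{p-1}$.

The outputs \eqref{eq:outputs} are conditionally centered Gaussian. Their joint cumulant is therefore the sum, over pairings of $[m]$, of the joint cumulants of the $p$ corresponding conditional covariances. For $m\ge4$ and a fixed pattern $\pi$, we conclude that it equals $k^{1-m/2}Q_\pi(z)$, up to an error
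\[
((DJ)^C\delta)^J\le d^{-J/8}\le(kN)^{-m}.
\]
Here $Q_\pi$ has degree less than $J$ and total absolute coefficient at most $(DJ)^{CJ}\le D^{C'm}$.

For $m=2$, the base value and the terms free of $\omega$ form the Taylor series of the infinite-width covariance. If the two indices agree, this is the constant $K(1)$ or $\chi(1)$. Otherwise it is $K(z)$ or $\chi(z)$, whose truncation error is at most $\delta^J$. All other terms carry a factor $1/k$.

\textbf{Assembling the Tensor.} Each monomial of $Q_\pi$ is a product of solid edges, none of which joins two probe vertices. It remains to represent the indicator that the pattern equals $\pi$. By M\"obius inversion on the poset of admissible partitions, it is a linear combination of indicators that the index is constant on the classes of an admissible $\pi'\ge\pi$. The total absolute coefficient is at most the number of chains of partitions of $[m]$, which is at most $m^{Cm}$. Each of these indicators is a product of at most $m$ dashed edges, obtained by joining each nontrivial class in a star centered at a main vertex. Multiplying by $Q_\pi$ and summing over $\pi$ proves the lemma.
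\end{proof}

For the remaining proofs, let $\phi_\ell(x)\in\R^{N_\ell}$ be an orthonormal basis of the spherical harmonics of degree $\ell$, so that $N_\ell\asymp d^\ell$ for fixed $\ell$. The standard harmonic expansion is
\[
K(x\cdot x')=\sum_{\ell\ge0}\frac{\mu_\ell}{N_\ell}\phi_\ell(x)\cdot\phi_\ell(x'),\qquad|\phi_\ell(x)|^2=N_\ell .
\]
Here $\mu_\ell\ge0$, $\sum_\ell\mu_\ell=1$, and $\mu_\ell\to\lambda_\ell$ as $d\to\infty$. Let $\hat y_p$ be kernel ridge regression with this expansion truncated to $\ell\le p$ and with ridge parameter $\sigma_p^2=\sigma^2+\sum_{\ell>p}\mu_\ell$.

\begin{lemma}\label{lem:compare}
We have $\|\ylin-\yker\|\le C/k$. If $n=o(d^{p+1})$, then $\|\ylin-\hat y_p\|\to0$ and
\[
\loss(\yker)\ge\sigma^2+\sum_{s>p}\lambda_s-o(1).
\]
\end{lemma}

\begin{proof}
Let $\Sigma_0\succeq\sigma^2I$ have bounded diagonal. Put $A=\Sigma^{-1}$, $A_0=\Sigma_0^{-1}$ and $r^0_i=(A_0Y)_i/(A_0)_{ii}$. The diagonal entries of $A$ and $A_0$ lie in $[c,C]$, and $\E[(AY)_i^2\mid X]=A_{ii}$. Using $A_0-A=A_0(\Sigma-\Sigma_0)A$, we get
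\[
\sum_i\E[(r_i-r_i^0)^2\mid X]\le C|(A_0-A)\Sigma^{1/2}|^2+C|A_0-A|^2\le C|(\Sigma-\Sigma_0)\Sigma^{-1/2}|^2 .
\]
First take $\Sigma_0=\Sigma_\infty$. For good $X$, \eqref{eq:cov} bounds the right side by $C\tr(\Sigma)/k^2\le CN/k^2$. For other $X$ it is at most $CN^2$, and their probability is negligible. Exchangeability gives the first claim.

Next let $\Sigma_0$ be the truncated kernel matrix plus $\sigma_p^2I$. The matrix $\Sigma_\infty-\Sigma_0$ has zero diagonal. Its other entries have second moment $\sum_{\ell>p}\mu_\ell^2/N_\ell\le Cd^{-p-1}$. Hence $\|\ylin-\hat y_p\|^2\le C/k^2+Cn/d^{p+1}\to0$.

Finally, $\hat y_p$ is a polynomial of degree at most $p$ in the query. Its loss is therefore at least $\sigma^2$ plus the expected mass of $f$ on harmonics of degree above $p$. By \Cref{lem:cumulants}, the covariance kernel of $f$ converges to $K$ at $t=1$. The same holds at every $t\in[-1,1]$, by the law of large numbers applied layer by layer and the uniform moment bounds. These kernels are power series with nonnegative coefficients and bounded sums, so their coefficients converge as well. The expected mass of $f$ in each fixed degree $\ell$ thus tends to $\lambda_\ell$, which gives the last claim.
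\end{proof}

\begin{proof}[Proof of \Cref{lem:construction}]
It suffices to prove the claim along a further subsequence of any subsequence. So we may assume that $n/d^p\to\alpha\in(0,\infty]$ and $n/d^{p+1}\to0$, for an integer $p\ge1$. Constants in this proof may depend on $\alpha$.

Let $\phi=(\phi_0,\dots,\phi_p)$, which has dimension $O(n)$. Put
\[
\widehat C=\frac1n\sum_{i\le n}\phi(x_i)\phi(x_i)^\top,\qquad
\hat u=\frac1n\sum_{i\le n}y_i\phi(x_i),\qquad
\Lambda=\bigoplus_{\ell\le p}\frac{\sigma_p^2N_\ell}{n\mu_\ell}I .
\]
Then $\hat y_p=\theta_*\cdot\phi(x_{n+1})$, where $\theta_*=(\widehat C+\Lambda)^{-1}\hat u$.

\textbf{Conditioning.} We use the following case of Tikhomirov's theorem \cite{tikhomirov}. Suppose a centered isotropic vector in $\R^r$ has squared norm $r$, and its one-dimensional marginals have bounded sixth moments. Then the empirical covariance of $n\ge2r$ samples is within $C\sqrt{r/n}$ of $I$ in operator norm, with probability at least $1-1/r$.

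By hypercontractivity on the sphere, this applies to $\phi$ multiplied by a random sign. It gives $\widehat C\preceq CI$ with probability $1-O(1/d)$, where we add samples first if $n<2r$. If $\alpha=\infty$, it also gives $\widehat C\succeq I/2$. If $\alpha<\infty$, it gives this lower bound on the degrees below $p$ (trivially so for $p=1$), while $\Lambda\succeq cI$ in degree $p$. In both cases there is an event $\mathcal E$, depending only on $x_1,\dots,x_n$ and of probability $1-O(1/d)$, on which
\[
cI\preceq\widehat C+\Lambda\preceq CI .
\]

\textbf{Gradient Descent.} For a small constant $\eta>0$, set $\theta_0=0$ and
\[
\theta_{t+1}=\theta_t-\eta\big((\widehat C+\Lambda)\theta_t-\hat u\big).
\]
On $\mathcal E$ we have $|\theta_T-\theta_*|\le(1-c)^T|\theta_*|$. Also $\|\theta_*\|=\|\hat y_p\|\le C$, by \Cref{lem:compare}.

Fix $T$. We always have $|\theta_T|\le C_T(1+|\widehat C|_\op)^T|\vec y|/\sqrt n$. The summands of $\widehat C$ have bounded norm and $\E\widehat C=I$. The matrix Chernoff bound \cite{tropp} therefore gives $\Pr(|\widehat C|_\op>u)\le Cne^{-cu}$, so all fixed moments of $|\widehat C|_\op$ are polylogarithmic. Hence $\E[|\theta_T|^2\mathbf 1_{\mathcal E^c}]\to0$. Since $\E[\ylin^2\mid X]\le C$, we also have $\E[\ylin^2\mathbf 1_{\mathcal E^c}]\to0$. Together with \Cref{lem:compare}, this gives
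\[
\limsup_{d\to\infty}\|\theta_T\cdot\phi(x_{n+1})-\yker\|\le C(1-c)^T .
\]

\textbf{Implementation.} Two square units compute a product, and a product with the constant coordinate computes a linear function. So $O(p)$ MLP layers of width $O(n)$ compute all monomials of degree at most $p$, and then $\phi(x_i)$, in every token. An attention head with value $\phi(x_j)/n$, key $y_j$ and query $1$ writes $\hat u$ to the last token. A head with value $\phi(x_j)/n$, key $\phi(x_j)$ and query $\theta_t$ writes $\widehat C\theta_t$, and the following MLP forms $\theta_{t+1}$. A final MLP computes $\theta_T\cdot\phi(x_{n+1})$.

We write each intermediate result to fresh coordinates. This uses $O(p+T)$ layers and width $O((p+T)n)$. All unused weights are zero. Letting $T\to\infty$ sufficiently slowly proves the lemma.
\end{proof}

\section{Missing Proofs from \Cref{sec:narrow}}\label{app:narrow}

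\begin{proof}[Proof of \Cref{thm:sharp}]
Let $H(x)=\sqrt{d(d+2)/2}\,(xx^\top-I/d)$. The map $Q\mapsto\tr(QH(x))$ is an isometry from traceless symmetric matrices to harmonics of degree two. By rotational symmetry, the quadratic component of $f$ corresponds to
\[
S=\E_x[f(x)H(x)]=\frac1{\sqrt k}\sum_{j\le k}\zeta_j\big(\bar w_j\bar w_j^\top-I/d\big),\qquad\bar w_j=w_j/|w_j| .
\]
Here $\zeta_j$ is $a_j$ times a function of $(b_j,|w_j|)$. The $\zeta_j$ are i.i.d., centered, and independent of the directions. Their fixed moments are bounded, and $\E\zeta_1^2\to\lambda_2>0$.

Since $k/d\to0$ polynomially fast, the Gram matrix of the $\bar w_j$ is $I+o(1)$ in operator norm, outside an event of superpolynomially small probability. The multiple of $I$ in $S$ has coefficient $O(1/d)$ in every $L^r$. It follows that, for each fixed $r$,
\[
\big(\E|S|_\op^r\big)^{1/r}\le\frac{d^{o(1)}}{\sqrt k},\qquad
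k\,\E\tr S^4=\E\zeta_1^4+o(1),\qquad k^2\,\E\tr S^6=\E\zeta_1^6+o(1).
\]

Write $x=x_{n+1}$ and define
\[
U=\frac k{n(n-1)(n-2)}\sum_{i,j,l\le n\text{ distinct}}y_iy_jy_l\tr\big(H(x)H(x_i)H(x_j)H(x_l)\big).
\]
Given $f$ and $x$, this is a $U$-statistic with mean $k\tr(H(x)S^3)$. By the Hoeffding decomposition, its expected conditional variance is at most $Ck^2\sum_{r=1}^3n^{-r}V_r$. Here $V_r$ is the largest second moment of a summand in which $3-r$ of the factors $y_iH(x_i)$ have been replaced by $S$.

For a fixed matrix $Q$ and in every fixed $L^r$ norm,
\[
|H(x)|=O(d),\qquad\tr(H(x)Q)=O(|Q|),\qquad|H(x)Q|+|QH(x)|=O(\sqrt d\,|Q|).
\]
Separate the labels by H\"older's inequality, and apply these bounds one factor at a time, starting from a factor $S$ when there is one. Since $|S|$ has bounded moments, we obtain $V_1\le d^{1+o(1)}/k$, $V_2\le Cd^2$ and $V_3\le Cd^4$. The expected conditional variance is therefore at most
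\[
d^{o(1)}\Big(\frac{kd}n+\frac{k^2d^2}{n^2}+\frac{k^2d^4}{n^3}\Big)\le d^{-\epsilon+o(1)} .
\]

The average $U_0=n^{-1}\sum_{i\le n}y_i(1+d\,x_i\cdot x)$ estimates the components of $f$ of degree at most one, with mean squared error $O(d/n)$. Orthogonality of harmonics now gives, for bounded $\tau$,
\[
\loss(U_0+\tau U)\le\sigma^2+\sum_{s>1}\lambda_s-2\tau\,\E\zeta_1^4+\tau^2\,\E\zeta_1^6+o(1).
\]
Since $\E\zeta_1^4\ge\lambda_2^2-o(1)$, a small constant $\tau>0$ makes the terms in $\tau$ sum to at most $-2c$. \Cref{lem:compare} with $p=1$ completes the comparison with $\yker$.

By inclusion--exclusion over repeated indices, $U_0+\tau U$ is a polynomial of bounded degree in $x$ and in sums over $i$ of bounded-degree monomials in $(x_i,y_i)$. MLP layers compute the monomials, one attention layer sums them, and further MLP layers evaluate the polynomial. This takes constant depth and polynomial width.
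\end{proof}

\section{Missing Proofs from \Cref{sec:bayes}}\label{app:bayes}

\begin{proof}[Proof of \Cref{thm:bayes}]
We have $n/k^2\le k^{-\epsilon}\le d^{-\epsilon/2}$. The lower bound therefore follows from \Cref{thm:lowdeg} and \Cref{lem:compare}.

For the Bayes predictor, it suffices to exhibit one estimator with loss $\sigma^2+o(1)$. Let $\mathcal F$ consist of the networks whose weights and biases are multiples of $d^{-C}$ in $[-d,d]$, with outputs clipped to $[-\log d,\log d]$. Then $\log|\mathcal F|=O(kd\log d)$. The activation is Lipschitz and $f(x)$ has a bounded fourth moment. So for large $C$, rounding the weights of $f$ and clipping its output gives a member of $\mathcal F$ whose expected squared distance from $f$ is $o(1)$.

Clip the labels to the same interval, which changes them by $o(1)$ in $L^2$. Choose the member of $\mathcal F$ with the least empirical squared error on the clipped labels. Given $f$, the examples are i.i.d. By Hoeffding's inequality and a union bound, the expected maximum difference between empirical and population error over $\mathcal F$ is
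\[
O\Big(\log^2d\,\sqrt{kd\log d/n}\Big)=o(1).
\]
This estimator therefore has loss $\sigma^2+o(1)$.
\end{proof}

\end{document}
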